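# The Worst-Case Distortion of Small-Step Frank-Wolfe Attacks on Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Frank-Wolfe attack of Chen, Zhou, Yi and Gu pulls each iterate back toward the original input, in order to obtain less distortion than projected gradient descent (PGD). We determine how much this mechanism can deliver in the worst case. We consider smooth convex losses in arbitrary dimension, attacks that stop at their first success, and step sizes tending to zero. Under the $L_\infty$ norm we find the exact worst-case distortion of both attacks, given the size and margin of a reference adversarial example. The value for Frank-Wolfe is always smaller, but by a factor of at most $(3+\sqrt5)/2$, and this constant is sharp. For $1<p<\infty$, $p\ne2$, we find the exact asymptotics for Frank-Wolfe as the size and relative margin of the reference example tend to zero. The distortion follows a power law governed by the skewness of $L_p$, and then saturates at an explicit fraction $\kappa_p<1$ of the budget. All lower bounds hold for linear softmax classifiers.

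## 1 Introduction

An adversarial attack is judged by its cost and by how far it moves the input. Chen et al. (2020) proposed white-box and black-box attacks based on Frank-Wolfe with momentum. They proved an $O(1/\sqrt T)$ rate for the Frank-Wolfe gap, and they identified low distortion as the main benefit of their white-box update. On ImageNet with budget $0.05$, they measured distortion $0.019$, against $0.049$ for PGD.

Their theory does not address this benefit. With budget $\epsilon$ and step size $\gamma$, the update gives the immediate bound $\epsilon(1-(1-\gamma)^t)$ after $t$ steps. This bound tends to $\epsilon$, and it ignores how close the adversarial examples actually are.

In this paper, we look for the best possible distortion guarantee. Suppose that some adversarial example has distortion $\rho\epsilon$, and that at least a fraction $1/H$ of its loss decrease lies beyond the success level. We ask how far from the input the attack can be when it first succeeds. We work with smooth convex losses, and let the step size tend to zero on each fixed instance. This covers the parameters in both convergence theorems of Chen et al. as $T\to\infty$.

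Our main contributions, all in this setting, are as follows.

1. For $p=\infty$ and all $0<\rho<1<H$, we compute the worst-case distortions of Frank-Wolfe and PGD exactly. Their ratio lies between $1$ and $(3+\sqrt5)/2$.
2. For $1<p<\infty$, we show that the Frank-Wolfe distortion is at most $(\kappa_p+2\rho)\epsilon$ in every dimension, where
$$\kappa_p=p^{1/p}q^{1/q}M_p<1,\qquad M_p=\max_{t>0}\frac{t-t^{p-1}}{1+t^p},\qquad \frac1p+\frac1q=1. \tag{1.1}$$
3. For finite $p\neq2$, as $\rho\to0$ and $H\to\infty$, we show that the worst case is $(1+o(1))\,\epsilon\,\Phi_p(\rho H^{M_p^2})$ for an explicit function $\Phi_p$. In particular, both $\kappa_p$ and the exponent $M_p^2$ are sharp.

Section 2 reviews related work, and Section 3 describes the attacks. Section 4 presents the theory, and Section 5 concludes. All proofs are in the appendices.

## 2 Related Work

**Low-distortion Attacks:** PGD (Kurakin et al., 2016; Madry et al., 2018) and the Frank-Wolfe attack minimize a loss within a fixed budget. Moosavi-Dezfooli et al. (2016) and Carlini and Wagner (2017) instead optimize the distortion directly. Our lower bounds concern the first two methods. We know of no earlier sharp comparison of their distortions.

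**Frank-Wolfe Lower Bounds:** Jaggi (2013), Grimmer and Liu (2026) and Halbey et al. (2026) bound the objective error after a given number of steps. These results do not locate the point at which the method enters a sublevel set.

**Descent in Non-Euclidean Norms:** Euclidean gradient flow on a convex function never moves away from a point of lower value. Our bound for $p=2$ is this classical Fejér argument. In other norms, contraction of gradient flows can fail (Ohta, 2023), and so can Fejér monotonicity (Richtárik and Qian, 2026). We quantify the latter failure.

The number $2M_p$ is the *skewness* of $L_p$, computed by Fitzpatrick and Reznick (1983). Inequality (A.3) below is a homogeneous form of their bound. Using maxima of linear functions as hard instances goes back to Nemirovski and Yudin (1983).

## 3 Methodology

### 3.1 Notation

Throughout, $1<p\le\infty$ and $q$ is the conjugate exponent. For finite $p$, the map $J(t)=\operatorname{sign}(t)|t|^{p-1}$ acts on vectors entrywise. We translate and rescale so that the original input is $0$ and $\epsilon=1$. Thus the constraint set $\mathcal X$ is the unit $L_p$ ball of $\mathbb R^d$. We write $\mathrm{LMO}(g)=\operatorname{argmin}_{v\in\mathcal X}\langle g,v\rangle$, and $\mathcal P_{\mathcal X}$ for the projection onto $\mathcal X$. As in the theory of Chen et al., there is no additional pixel-range constraint.

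### 3.2 Problem Formulation

An instance consists of a loss $f:\mathbb R^d\to\mathbb R$ and a success level $\tau$. The attack starts at $0$ and outputs its first iterate $x$ with $f(x)\le\tau$. Its *distortion* is $\|x\|_p$. An attack that never succeeds is assigned distortion $1$.

Our main example is a *linear instance*. Let $P_{\rm tar}(x)$ be the probability that a linear softmax classifier gives to the target class, and take
$$f=\log\frac{1-P_{\rm tar}}{P_{\rm tar}},\qquad \tau=0 .$$
This loss is convex and smooth, and success means $P_{\rm tar}\ge1/2$. The cross-entropy loss equals $\log(1+e^f)$.

### 3.3 Frank-Wolfe and PGD with Small Steps

An *$\eta$-run* has step sizes $0<\gamma_t\le\eta<1$ with $\sum_t\gamma_t=\infty$. At step $t$ it picks any $m_t$ with $\|m_t-\nabla f(x_t)\|_2\le\eta$, and any $v_t\in\mathrm{LMO}(m_t)$. It then updates by
$$x_{t+1}=x_t+\gamma_t(v_t-x_t)\quad\text{(Frank-Wolfe)},\qquad x_{t+1}=\mathcal P_{\mathcal X}(x_t+\gamma_tv_t)\quad\text{(PGD)}.$$
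We consider PGD only for $p=\infty$, where one may take $v_t=-\operatorname{sign}(m_t)$. To treat both methods together, we set $\chi=1$ for Frank-Wolfe and $\chi=0$ for PGD.

Chen et al. use $m_t=\beta m_{t-1}+(1-\beta)\hat g_t$, initialized with an estimate at $0$. In their white-box attack, $\hat g_t$ is the gradient. In their black-box attack, it averages $b$ symmetric finite-difference estimates of radius $\delta$, along spherical or Gaussian directions.

## 4 Main Theory

### 4.1 Distortion Criterion

**Assumption 4.1.** The loss $f$ is convex and has a Lipschitz gradient.

**Assumption 4.2.** For given $0<\rho<1<H$, there is a point $x^*$ with
$$\|x^*\|_p\le\rho,\qquad f(x^*)<\tau<f(0),\qquad f(0)-f(x^*)\le H\big(\tau-f(x^*)\big).$$

The point $x^*$ is a reference adversarial example unknown to the attacker. It need not minimize $f$.

For a fixed instance, let $\mathrm{Dist}^+$ and $\mathrm{Dist}^-$ be the limits, as $\eta\to0$, of the supremum and the infimum of the distortion over $\eta$-runs. Let $\mathcal D_p^{\rm FW}(\rho,H)$ and $\mathcal D_\infty^{\rm PGD}(\rho,H)$ be the suprema of $\mathrm{Dist}^+$ over all instances, in all dimensions, that satisfy both assumptions. We prove every lower bound for $\mathrm{Dist}^-$, so it applies to all sufficiently fine runs.

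The next lemma connects this criterion with the original algorithms.

**Lemma 4.3.** Fix an instance satisfying Assumptions 4.1 and 4.2, and fix $\beta\in[0,1)$, $\eta\in(0,1)$ and $c>0$. Run either attack of Chen et al. with $\gamma_t=c/\sqrt T$, $b=Td$ and $\delta=1/(d\sqrt T)$. With probability tending to one as $T\to\infty$, it succeeds before step $T$ and coincides until then with an $\eta$-run. For a linear instance, this also holds when the attack descends the cross-entropy.

### 4.2 Distortion under the $L_\infty$ Norm

**Theorem 4.4.** For all $0<\rho<1<H$, the value $\mathcal D^{\rm FW}_\infty(\rho,H)$ is the unique $s\in(0,1)$ with
$$\Big(1+\frac s\rho\Big)^{\frac{1-\rho}{1+\rho}}(1-s)^{-\frac2{1+\rho}}=H, \tag{4.1}$$
and $\mathcal D^{\rm PGD}_\infty(\rho,H)=\min\{1,\rho(H-1)\}$. Each value is also the supremum of $\mathrm{Dist}^-$ over linear instances satisfying Assumption 4.2.

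**Corollary 4.5.** For all $0<\rho<1<H$,
$$1<\frac{\mathcal D^{\rm PGD}_\infty(\rho,H)}{\mathcal D^{\rm FW}_\infty(\rho,H)}\le\frac{3+\sqrt5}2,$$
and neither constant can be improved.

**Remark 4.6.** If $\rho\to0$ and $\rho H\to z$, then (4.1) becomes $s/(1-s)^2=z$. For $z=1,10,100$, PGD can reach the boundary, while Frank-Wolfe can reach about $0.38$, $0.73$ and $0.90$ of the budget. Thus the advantage is real, but it vanishes as $H\to\infty$, however small $\rho$ is. Note that Corollary 4.5 compares worst cases, and not the two attacks on a single instance.

### 4.3 Distortion under the $L_p$ Norm

Let $p<\infty$, and abbreviate $M=M_p$ and $\kappa=\kappa_p$. We have $M_2=0$, and $0<M\le1$ for $p\ne2$. For $0\le\zeta\le1/(p-1)$, put
$$N=1-(p-2)\zeta,\qquad B=1-(p-1)\zeta .$$
Then $N>0$ and $0\le B\le N$. For $p\ne2$, define a function $\alpha$ parametrically by
$$r(\zeta)=\frac{pM\zeta N^{1/q}}{N+M^2B^2},\qquad \alpha(r(\zeta))=\frac{M^2B^2}{N}, \tag{4.2}$$
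and set $\alpha(r)=0$ for $r\ge\kappa$.

The following lemma limits how fast a descent direction $v$ can lead away from a better point.

**Lemma 4.7.** Let $\|u\|_p=\|v\|_p=1$, put $K=\langle J(u),v\rangle$ and $A=-\langle J(v),u\rangle$, and suppose $A\ge0$. Then $K\le\kappa$. If $p\ne2$, then $\alpha$ is well defined and decreases from $M^2$ to $0$ on $[0,\kappa]$, and
$$A(K-r)\le\alpha(r)(1+Ar)\qquad\text{for all }r\ge0 .$$
Moreover, for $p\ne2$, the function
$$\Psi(r)=r\exp\int_0^r\Big(\frac{M^2}{\alpha(s)}-1\Big)\frac{ds}s$$
is an increasing bijection from $(0,\kappa)$ onto $(0,\infty)$, with $\Psi(r)/r\to1$ as $r\to0$.

Let $\Phi_p=\Psi^{-1}$. Then $\Phi_p(z)\sim z$ as $z\to0$, and $\Phi_p(z)\to\kappa$ as $z\to\infty$. Since $\Psi(r)/r$ increases, $\Phi_p(cz)\le c\,\Phi_p(z)$ for $c\ge1$.

**Theorem 4.8.** Let $1<p<\infty$ and $0<\rho<1<H$. Then $\mathcal D^{\rm FW}_p(\rho,H)\le\kappa+2\rho$. If also $p\ne2$ and $\rho<\min\{\kappa,1/2\}$, then
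$$\mathcal D^{\rm FW}_p(\rho,H)\le\rho+H^{4\rho}\,\Phi_p\big(\Psi(\rho)H^{M^2}\big).$$

We now show that the entire curve $\Phi_p$ is attained.

**Theorem 4.9.** Fix $1<p<\infty$ with $p\ne2$. As $\rho\to0$ and $H\to\infty$, at any relative speed,
$$\mathcal D^{\rm FW}_p(\rho,H)=(1+o(1))\,\Phi_p\big(\rho H^{M^2}\big).$$
The lower bound holds for $\mathrm{Dist}^-$ on linear instances. When $\rho H^{M^2}$ stays bounded, $O(\log^3(1/\rho))$ coordinates and classes suffice.

**Remark 4.10.** For $p=4$, the worst-case distortion grows like $\rho H^{1/8}$ and saturates at $\kappa_4=\sqrt2\,3^{-3/4}\approx0.62$. For $p=2$ it never exceeds $2\rho$. For every other $p>1$, Theorems 4.4 and 4.9 rule out a bound $O(\rho)$ that is uniform in $H$ and the dimension.

## 5 Conclusions and Future Work

For convex losses and vanishing steps, the pull toward the input gives Frank-Wolfe a provable but limited advantage. Under $L_\infty$, it improves on the worst case of PGD by a factor of at most $(3+\sqrt5)/2$. For finite $p$, it caps the distortion at $\kappa_p+2\rho$, and the constant $\kappa_p$ is optimal.

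Our results do not cover nonconvex networks, the larger steps used in the experiments of Chen et al., or $p=1$. For finite $p$, the exact value at fixed $\rho$ and $H$ also remains open.

## Appendix A: Proof of the Main Results

A *flow* is a Lipschitz curve with $x(0)=0$ and
$$x'=v-\chi x,\qquad v(t)\in\mathrm{LMO}(\nabla f(x(t)))\quad\text{for almost every }t .$$
Its time interval is $[0,\infty)$ if $\chi=1$, and $[0,1)$ if $\chi=0$. Write $g=\nabla f(x)$ and $h=f(x)-f(x^*)$. Convexity and $\langle g,v\rangle=-\|g\|_q$ give
$$h\le\langle g,x-x^*\rangle,\qquad h'\le-(1-\chi\rho)\|g\|_q-\chi\langle g,x-x^*\rangle. \tag{A.1}$$
So $h$ strictly decreases while it is positive. Let $t_*$ be the time at which $f(x(t))=\tau$, if there is one. Up to that time, $h\ge h(0)/H$. For $\chi=1$ we have $h'\le-h$, so $t_*\le\log H$.

We use two tools from Appendix B. Lemma B.1 reduces runs to flows, and Lemma B.2 turns a suitable polygonal path into a linear instance.

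### A.1 Proof of Lemma 4.3

Write $\gamma=c/\sqrt T$. By Lemma B.1 and $t_*\le\log H$, we may decrease $\eta$ so that every $\eta$-run with this step size succeeds within $n_0=\lceil(1+\log H)/\gamma\rceil=O(\sqrt T)$ steps.

Let $e$ be the largest error of the gradient estimates used in these steps. Let $L$ be the Lipschitz constant of $\nabla f$, and $D$ the Euclidean diameter of $\mathcal X$. As in Chen et al.,
$$\|m_t-\nabla f(x_t)\|_2\le\beta\|m_{t-1}-\nabla f(x_{t-1})\|_2+\beta\gamma LD+(1-\beta)e .$$
Hence these errors are at most $e+\gamma LD/(1-\beta)$.

In the white-box case $e=0$. In the black-box case, use
$$|f(x+\delta u)-f(x-\delta u)-2\delta\langle\nabla f(x),u\rangle|\le L\delta^2\|u\|_2^2 .$$
Each estimate therefore has conditional mean squared error $O(1/b+\delta^2)=O(1/T)$, since the instance is fixed. Markov's inequality and a union bound give $\Pr(e>\eta/2)=O(T^{-1/2})$. Outside this event, and for large $T$, the first $n_0$ steps extend to an $\eta$-run by using exact gradients afterwards.

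Finally, the cross-entropy of a linear instance has a Lipschitz gradient. This gradient is $\nabla f$ times a positive factor bounded below on $\mathcal X$. Dividing $m_t$ by that factor does not change the LMO. ∎

### A.2 Proof of Theorem 4.4

For $0\le s<1$, define
$$I_\chi(s)=\int_0^s\frac{1+\chi u}{(1-\chi u)(u+\rho)}\,du .$$
Then $I_0(s)=\log(1+s/\rho)$, and $I_1(s)$ is the logarithm of the left side of (4.1). We must show that the worst case equals $\sup\{s<1:I_\chi(s)<\log H\}$.

*Upper bound.* Let $s'=1-\chi s$ with $s(0)=0$. Every flow satisfies $\|x(t)\|_\infty\le s(t)$, so $h\le\|g\|_1(s+\rho)$. By (A.1),
$$h'\le-h\,\frac{1+\chi s}{s+\rho},\qquad\text{and hence}\qquad I_\chi(s(t))\le\log\frac{h(0)}{h(t)}\le\log H$$
until success. If $\chi=0$ and $\rho(H-1)\ge1$, the claimed bound is trivial. Otherwise $t_*$ exists, and Lemma B.1 gives the bound.

*Lower bound.* Fix $s\in(0,1)$ with $I_\chi(s)<\log H$, and let $n$ be large. Choose $\gamma$ so that the recursion $s_0=0$, $s_{k+1}=s_k+\gamma(1-\chi s_k)$ ends at $s_n=s$. Then $\gamma=O(1/n)$, so we may assume $\gamma<\rho/2$.

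Use coordinates $i=0,\dots,n$, and let $x^*=-\rho\mathbf 1$. Let $v_k(i)=-1$ for $i\le k$, and $v_k(i)=1$ for $i>k$. Put $x_0=0$ and $x_{k+1}=x_k+\gamma(v_k-\chi x_k)$. Then $x_j(i)=s_j$ for $i\ge j$.

For $0\le k<n$, let $\phi_k(x)=\lambda_k(x(k)+\rho)$, where $\lambda_0=1$ and the other $\lambda_k$ are fixed by the ties $\phi_{k+1}(x_{k+1})=\phi_k(x_{k+1})$. Explicitly,
$$\lambda_{k+1}(s_{k+1}+\rho)=\lambda_k\big(s_k+\rho-\gamma(1+\chi s_k)\big),$$
so the $\lambda_k$ are positive and strictly decreasing. This gives $\phi_k(x_j)<\phi_j(x_j)$ for $k>j$. For $k\le j-1$ we have
$$\phi_k(x_j)=(1-\chi\gamma)\phi_k(x_{j-1})-\gamma(1-\chi\rho)\lambda_k .$$
By induction on $j$, it follows that $\phi_k(x_j)<\phi_{j-1}(x_j)$ for $k\le j-2$. This is condition (b) of Lemma B.2. With $\phi=\max_k\phi_k$,
$$\frac{\phi(x_n)}{\phi(x_0)}=\prod_{k<n}\Big(1-\frac{\gamma(1+\chi s_k)}{s_k+\rho}\Big)\longrightarrow e^{-I_\chi(s)}>\frac1H\qquad(n\to\infty),$$
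so condition (c) holds for large $n$.

To obtain condition (a), replace $\phi_k$ by $\lambda_k\langle e_k-\omega v_k,x-x^*\rangle$ with $\omega>0$, where $e_k$ is the $k$-th basis vector, and recompute the $\lambda_k$ from the ties. The unique LMO solution is now $v_k$. For small $\omega$, all strict inequalities persist. Since $\|x_n\|_\infty\ge s$, Lemma B.2 completes the proof. ∎

### A.3 Proof of Corollary 4.5

Let $s$ and $\bar s$ be the Frank-Wolfe and PGD values. Since $s<1$ and $I_0(s)<I_1(s)=\log H$, we have $s<\bar s$.

Let $c=(3-\sqrt5)/2$, so that $(1-c)^2=c$, and put $w=c\bar s$. Because $u/(u+\rho)$ is increasing,
$$I_1(w)-I_0(w)=\int_0^w\frac u{u+\rho}\,\frac{2\,du}{1-u}\le\frac w{w+\rho}\log\frac1c\le\int_w^{\bar s}\frac u{u+\rho}\,\frac{du}u .$$
Thus $I_1(w)\le\log(1+\bar s/\rho)\le\log H$, and so $s\ge c\bar s$.

For $H=1+1/\rho$ and $\rho\to0$, we have $\bar s=1$ and $s\to c$. For fixed $\rho$ and $H\to\infty$, both values tend to $1$. ∎

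### A.4 Proof of Lemma 4.7

First let $p\ne2$, and put $P=1+(p-1)N$. Along (4.2) we have $r=pM\zeta N^{-1/p}/(1+\alpha)$. Differentiation gives
$$\frac{d}{d\zeta}\log(\zeta N^{-1/p})=\frac P{p\zeta N},\qquad \frac{d\alpha}{d\zeta}=-\frac{M^2BP}{N^2}.$$
Using $B+p\zeta=1+\zeta$, we obtain
$$\frac{d\log r}{d\zeta}=\frac P{p\zeta N}\cdot\frac{N+M^2B(1+\zeta)}{N+M^2B^2}. \tag{A.2}$$
So $r(\zeta)$ is a smooth bijection onto $[0,\kappa]$, with positive derivative up to both endpoints. It follows that $\alpha$ decreases, that $\alpha(r)=M^2-O(r)$, and that $\alpha(r)=O((\kappa-r)^2)$. These facts give the claims about $\Psi$.

Now let $p$ be any finite exponent. The ratio $(\xi-J(\xi))/(1+|\xi|^p)$ is invariant under $\xi\mapsto-1/\xi$, so it is at most $M$ for all real $\xi$. For $s>0$, substitute $\xi=sv_i/u_i$, multiply by $|u_i|^p$, and sum over $i$. Terms with $u_i=0$ are trivial. We get
$$sK+s^{p-1}A\le M(1+s^p). \tag{A.3}$$
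Taking $s^p=1/(p-1)$ gives $K\le\kappa$, which also settles the case $r\ge\kappa$.

For $r=r(\zeta)$, take $s^p=N$ and write $\bar A=A/s$. Since $1+N-p\zeta=2B$,
$$AK-Ar(1+\alpha)\le M(1+N)\bar A-N\bar A^2-pM\zeta\bar A=2MB\bar A-N\bar A^2\le\frac{M^2B^2}N=\alpha .$$
This rearranges to the claimed inequality. ∎

### A.5 Proof of Theorem 4.8

By Lemma B.1, it suffices to bound $\|x(t_*)\|_p$ for a flow. On $[0,t_*]$, put
$$r=\|x-x^*\|_p>0,\qquad u=\frac{x-x^*}r,\qquad \theta=\log\frac{h(0)}h\le\log H .$$
Define $K$ and $A$ as in Lemma 4.7. Since $g=-\|g\|_qJ(v)$, (A.1) gives $0<h\le\|g\|_qAr$. Thus $0<A\le1$, and
$$r'=\langle J(u),v-x\rangle\le K-r+\rho,\qquad \theta'\ge\frac{(1-\rho)(1+Ar)}{Ar}.$$
Because $K\le\kappa$ and $r(0)\le\rho$, we have $r\le\kappa+\rho$ throughout. The first bound follows from $\|x\|_p\le r+\rho$.

For the second bound, Lemma 4.7 yields
$$(\log r)'\le\frac{(\alpha(r)+\rho)(1+Ar)}{Ar}\le\frac{\alpha(r)+\rho}{1-\rho}\,\theta'\le(\alpha(r)+4\rho)\theta',$$
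where we used $\alpha\le1$ and $\rho\le1/2$. Let $\tilde r=re^{-4\rho\theta}\le r$. As $\alpha$ is nonincreasing, $(\log\tilde r)'\le\alpha(\tilde r)\theta'$. Hence $(\log\Psi(\tilde r))'\le M^2\theta'$ while $\tilde r<\kappa$. It follows that $\Psi(\tilde r)\le\Psi(\rho)H^{M^2}$, so $\tilde r$ never reaches $\kappa$. Finally, $r\le H^{4\rho}\tilde r$. ∎

### A.6 Proof of Theorem 4.9

Let $z=\rho H^{M^2}$. Since $\Phi_p(z)$ is comparable to $\min\{z,1\}$, we have $\rho=o(\Phi_p(z))$. Passing to subsequences, we may assume that $z$ is bounded or that $z\to\infty$.

If $z$ is bounded, then $H^{4\rho}\to1$, and the second bound of Theorem 4.8 gives the upper bound. If $z\to\infty$, the first bound gives it.

For the lower bound, it suffices to treat $z\le Z$ for each fixed $Z$. Indeed, the class of instances grows with $H$, and $\Phi_p(Z)\to\kappa$ as $Z\to\infty$. Below, implicit constants depend only on $p$ and $Z$.

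**Step 1: an extremal two-point law.** Let $a>0$ attain the maximum defining $M$. Both $\xi=a$ and $\xi=-1/a$ maximize $(\xi-J(\xi))/(1+|\xi|^p)$. The maximal value and the first-order condition give, at both points,
$$\xi-J(\xi)=M(1+|\xi|^p),\qquad \xi-(p-1)J(\xi)=pM|\xi|^p. \tag{A.4}$$
Evaluating the second identity at the two points yields
$$pMa^{p-1}<1,\qquad (p-1)a-pM=a^{p-1}. \tag{A.5}$$

Give $-1/a$ weight $\pi=\pi(\zeta)$ and $a$ weight $1-\pi$, so that the mean is $\mu=M(1+\zeta)$. Averaging (A.4) and solving the two linear equations gives
$$\mathbb E\,\xi=\mu,\qquad \mathbb E\,J(\xi)=-MB,\qquad \mathbb E|\xi|^p=N. \tag{A.6}$$
The inequalities $\mu>0$ and $B\ge0$ force $0<\pi<1$ on the whole closed range of $\zeta$. At $\zeta=1/(p-1)$ we have $\kappa=\mu/N^{1/p}$. Since $\xi$ is not constant, this also proves the inequality $\kappa<1$ in (1.1).

**Step 2: a continuous model.** Let $\zeta(t)$ solve
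$$\zeta'=pM\zeta NB/P,\qquad r(\zeta(0))=\rho .$$
It stays in $(0,1/(p-1))$. Write $r=r(\zeta(t))$ and $A=MB/N^{1/q}$. Define $R$, $G$ and $W$ by
$$R(0)=\rho,\quad(\log R)'=\mu,\qquad G(0)=1,\quad(\log G)'=-\frac N{MB},\qquad W=\frac Rr .$$
From (A.2) and (4.2),
$$(\log r)'=MB\,\frac{N+M^2B(1+\zeta)}{N+M^2B^2}=\mu-rN^{1/p}=\alpha(r)\Big(\frac N{MB}+rN^{1/p}\Big).$$
With $\theta=\log(W/G)$, we therefore have
$$W'=RN^{1/p},\qquad \theta'\ge1,\qquad \Psi(r)=\Psi(\rho)e^{M^2\theta}. \tag{A.7}$$

We need three monotonicity estimates:
$$\Big(\log\frac G{RA}\Big)'\le-1,\qquad \Big(\log\frac{Ge^{(p-1)at}}{R^pB}\Big)'\le-\frac1{qM},\qquad \Big(\log\frac{(1-\pi)R^p}{e^{pat}}\Big)'\le-(p-1)(a-\mu). \tag{A.8}$$

For the first, $(p-1)\zeta\le1$ gives $-A'/A=(p-1)(1+N)M\zeta/P\le\mu$. Now use $N/(MB)\ge1$.

For the second, $-B'/B=pM\zeta(p-1)N/P\le pM\zeta$. By (A.5), the derivative in question satisfies
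$$-\frac N{MB}+(p-1)a-p\mu-\frac{B'}B\le-\frac1M+a^{p-1}\le-\frac1{qM}.$$

For the third, multiply the last display by $MB$. By (A.6), $N+aMB=(a-\mu)a^{1-p}$, where $a-\mu=\pi(a+1/a)>0$. We obtain
$$-MB'\le(a-\mu)(a^{1-p}-pMB)\le(a-\mu)(a^{1-p}-MB).$$
Also $a^{1-p}-MB=(1-\pi)(a^{1-p}+a^{p-1})$. Hence $(\log(1-\pi))'\le a-\mu$, which proves the third estimate.

**Step 3: a polygonal path.** Put $\Delta=\log^{-2}(1/\rho)$. Define $U$ by $\theta(U)=\log H-\Delta^{1/4}$, and let $n=\lfloor U/\Delta\rfloor$. By (A.7), $U=O(\log(1/\rho))$, so $n=O(\log^3(1/\rho))$. Also $\Psi(r)\le2Z$ on $[0,U]$, so $B$ is bounded away from zero there. All expansions below are therefore uniform in $k$. We write $\pi_k,N_k,A_k,B_k$ for values at time $k\Delta$.

Let $Y_k=(1+a\Delta)^k$ and $S=(1+a\Delta)/(1-\Delta/a)$. On coordinates $i=0,\dots,n$, define
$$y_k(i)=Y_kS^{\min(i,k)-k},\qquad u_k(i)=\begin{cases}-y_k(i)/a,&i\le k,\\ a\,y_k(i),&i>k.\end{cases}$$
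Then $y_0=\mathbf 1$ and $y_{k+1}=y_k+\Delta u_k$. Thus coordinate $i$ grows for $i$ steps and shrinks afterwards.

We weight the coordinates so that the shrinking ones carry a fraction $\pi_k$ of $\|y_k\|_p^p$. For $0\le k<n$, set
$$R_0=\rho,\qquad R_{k+1}^p=R_k^p\big[(1-\pi_k)(1+a\Delta)^p+\pi_k(1-\Delta/a)^p\big],\qquad V_k=\frac{(1-\pi_k)R_k^p}{Y_k^p}.$$
Put $V_{-1}=\rho^p$ and $V_n=0$. For $k\le n-2$, the quantity $\log(V_{k+1}/V_k)$ is $\Delta$ times the third derivative listed in (A.8), plus $O(\Delta^2)$. So the weights $w_i=V_{i-1}-V_i$ are all positive for small $\rho$.

From now on, norms and pairings use the weights $w_i$. Multiplying primal coordinates by $w_i^{1/p}$ and dual coordinates by $w_i^{1/q}$ converts everything to the standard $L_p$ norm. Induction gives $\|y_k\|_p=R_k$, and (A.6) then gives
$$\|u_k\|_p=R_kN_k^{1/p},\qquad \big\langle J(u_k/\|u_k\|_p),y_k\big\rangle=-R_kA_k. \tag{A.9}$$

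Let $x^*=-y_0$, which has norm $\rho$. Choose $c_k>0$ so that $v_k=x^*+c_ku_k$ has norm one. Then $|c_k\|u_k\|_p-1|\le\rho$. Put
$$W_0=1,\qquad W_{k+1}=W_k+\Delta/c_k,\qquad x_k=x^*+y_k/W_k .$$
We have $x_0=0$ and $x_{k+1}=x_k+\gamma_k(v_k-x_k)$, where $\gamma_k=1-W_k/W_{k+1}\in(0,1)$.

**Step 4: the linear pieces.** Let $g_k=-\lambda_kJ(v_k)$ with $\lambda_k>0$, and let $\phi_k(x)=\langle g_k,x-x^*\rangle$. Condition (a) of Lemma B.2 holds.

On the unit sphere, $J:L_p\to L_q$ is Hölder continuous with exponent $\min\{1,p-1\}$ and a constant depending only on $p$. Moreover, $v_k$ is within $2\rho$ of $u_k/\|u_k\|_p$, and every positive power of $\rho$ is $O(\Delta^2)$. Therefore (A.9) gives
$$-\langle J(v_k),y_k\rangle=R_k\big(A_k+O(\Delta^2)\big),\qquad -\langle J(v_k),y_{k+1}\rangle=R_k\big(A_k-\Delta N_k^{1/p}+O(\Delta^2)\big).$$
Both quantities are positive. We can thus define $\lambda_k$ and $G_k$ recursively by $G_0=1$, $\langle g_k,y_k\rangle=G_k$ and $G_{k+1}=\langle g_k,y_{k+1}\rangle$. With $\Gamma_k=\lambda_k(c_kY_k)^{p-1}$, we get
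$$\log\frac{G_{k+1}}{G_k}=-\frac{\Delta N_k}{MB_k}+O(\Delta^2),\qquad \lambda_k=\frac{G_k}{R_kA_k}\big(1+O(\Delta^2)\big),\qquad \Gamma_k=\frac{G_kY_k^{p-1}}{MR_k^pB_k}\big(1+O(\Delta^2)\big).$$
By the first two estimates in (A.8), there is a constant $c>0$ such that $\lambda_{k+1}/\lambda_k$ and $\Gamma_{k+1}/\Gamma_k$ are at most $1-c\Delta$.

Since $Y_k/R_k\ge1/\rho$, the entries of $g_k$ are
$$g_k(i)=\begin{cases}\big(\lambda_k^{1/(p-1)}+\Gamma_k^{1/(p-1)}S^{i-k}/a\big)^{p-1},&i\le k,\\[2pt] -a^{p-1}\Gamma_k\,(1+O(\rho)),&i>k.\end{cases}$$
Hence, for $k\le n-2$, the vector $g_k-g_{k+1}$ is positive on $i\le k$ and negative on $i\ge k+1$. By construction, its pairing with $y_{k+1}$ is zero.

As a function of $i$, the ratio $y_j(i)/y_{k+1}(i)$ is proportional to $S^{\min(i,j)-\min(i,k+1)}$. There are two cases.

- If $j\le k$, the ratio is constant on $i\ge k+1$ and strictly larger on $i\le k$. So $\langle g_k-g_{k+1},y_j\rangle>0$.
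- If $j\ge k+2$, the ratio is constant on $i\le k+1$ and strictly larger on $i\ge k+2$. So $\langle g_k-g_{k+1},y_j\rangle<0$.

Since $x_j-x^*$ is a positive multiple of $y_j$, this proves condition (b) of Lemma B.2.

**Step 5: the distortion.** The errors $O(\Delta^2)$ per step add up to $O(n\Delta^2)=O(\Delta^{1/2})$. Thus $R_k$ and $G_k$ equal $R(k\Delta)$ and $G(k\Delta)$ up to factors $1+O(\Delta^{1/2})$. The same holds for $W_k$, by (A.7) and the identity $W_{k+1}-W_k=\Delta R_kN_k^{1/p}(1+O(\rho))$. With $\phi=\max_k\phi_k$, it follows that
$$\log\frac{\phi(x_0)}{\phi(x_n)}=\log\frac{W_n}{G_n}=\theta(U)+O(\Delta^{1/2})<\log H,$$
which is condition (c). Finally, by (A.7),
$$\|x_n\|_p\ge\frac{R_n}{W_n}-\rho=(1+o(1))\,\Phi_p\big(\Psi(\rho)e^{M^2\theta(U)}\big)-\rho=(1+o(1))\,\Phi_p(z).$$
Lemma B.2 now supplies the linear instance, with $n+1$ coordinates and $n+1$ classes. ∎

## Appendix B: Auxiliary Lemmas

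**Lemma B.1.** Fix an instance satisfying Assumptions 4.1 and 4.2. Interpolate each run linearly, placing $x_k$ at time $\sum_{j<k}\gamma_j$. Every sequence of $\eta$-runs with $\eta\to0$ has a subsequence that converges locally uniformly to a flow. If $t_*$ exists for that flow, then the success times converge to $t_*$ and the outputs converge to $x(t_*)$.

*Proof.* For PGD, the projection is inactive before time $1$. The interpolated runs are uniformly Lipschitz, so a subsequence converges to a curve $x$. Their piecewise constant LMO outputs converge weakly to $v=x'+\chi x$, which takes values in $\mathcal X$.

Along a run, $0\le\langle\nabla f(x_k),v_k\rangle+\|\nabla f(x_k)\|_q=O(\eta)$. In the limit, the nonnegative function $\langle\nabla f(x),v\rangle+\|\nabla f(x)\|_q$ has integral zero on every compact interval. So $x$ is a flow.

By (A.1), $f(x(t))>\tau$ before $t_*$, and $f(x(t))<\tau$ just after it. This gives the last claim. ∎

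**Lemma B.2.** Let $x_0=0,x_1,\dots,x_n$ and $x^*$ be points with $\|x^*\|_p\le\rho$. Let $\phi_k(x)=\langle g_k,x-x^*\rangle$ for $0\le k<n$, and let $\phi=\max_k\phi_k$. Suppose that:

- **(a)** $\mathrm{LMO}(g_k)=\{v_k\}$ and $x_{k+1}=x_k+\gamma_k(v_k-\chi x_k)$ with $0<\gamma_k<1$, where $\sum_k\gamma_k<1$ if $\chi=0$;
- **(b)** the indices attaining $\phi(x_j)$ are exactly those in $\{j-1,j\}\cap\{0,\dots,n-1\}$;
- **(c)** $\phi(x_n)>0$ and $\phi(x_0)<H\phi(x_n)$.

Then there are linear instances with $n+1$ classes that satisfy Assumption 4.2 and have $\mathrm{Dist}^-$ arbitrarily close to $\|x_n\|_p$.

*Proof.* Give the target class the logit $0$, and give class $k$ the logit $\sigma(\phi_k(x)-\phi(x_n))$. The loss is $\sigma f_\sigma$, where
$$f_\sigma=\frac1\sigma\log\sum_ke^{\sigma\phi_k}-\phi(x_n)\longrightarrow\phi-\phi(x_n)$$
uniformly as $\sigma\to\infty$. By (b), $\phi_k$ is the unique maximum on the open segment $(x_k,x_{k+1})$. By (a), $\phi$ strictly decreases along the polygon. Together with (c) and $\phi(x^*)=0$, this gives Assumption 4.2 for large $\sigma$.

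Let $\bar x$ traverse the polygon by solving $\bar x'=v_k-\chi\bar x$ on segment $k$, and let $t_k$ be the time at which it reaches $x_k$. Extend the last segment slightly beyond $x_n$. Any sequence of flows of $f_\sigma$ with $\sigma\to\infty$ has a subsequential limit $x$. We show, segment by segment, that $x=\bar x$.

Let $O_k$ be the open set where $\phi_k$ is the unique maximum. There $\nabla f_\sigma\to g_k$ locally uniformly. By (a), $x'=v_k-\chi x$ while $x\in O_k$. This handles the first segment, since $x_0\in O_0$.

Suppose that $x(t_k)=x_k$ with $1\le k<n$. Near $x_k$, the distance from $\nabla f_\sigma$ to the segment $[g_{k-1},g_k]$ tends to zero uniformly. Take $g=g_k-s(g_k-g_{k-1})$ with $s\in[0,1]$, and take $v\in\mathrm{LMO}(g)$. If $s=0$, then $v=v_k$. If $s>0$, then
$$s\langle g_k-g_{k-1},v-v_k\rangle\ge\langle g_k,v-v_k\rangle\ge0 .$$
In both cases,
$$\langle g_k-g_{k-1},v-\chi x_k\rangle\ge\langle g_k-g_{k-1},v_k-\chi x_k\rangle=\frac{(\phi_k-\phi_{k-1})(x_{k+1})}{\gamma_k}>0 .$$

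The LMO has a closed graph. By compactness, for all large $\sigma$, the difference $\phi_k-\phi_{k-1}$ increases at a rate bounded below along every flow, in a fixed neighborhood of $x_k$. Hence $x$ enters $O_k$ immediately after $t_k$. It then agrees with $\bar x$ until $t_{k+1}$, and on the final extension if $k=n-1$.

Thus all flows converge uniformly to $\bar x$ on this time interval. Since $\phi(\bar x(t))-\phi(x_n)$ changes sign only at $t_n$, their success points converge to $x_n$. Lemma B.1 finishes the proof. ∎

## References

- N. Carlini and D. Wagner. Towards evaluating the robustness of neural networks. *IEEE S&P*, 2017.
- J. Chen, D. Zhou, J. Yi and Q. Gu. A Frank-Wolfe framework for efficient and effective adversarial attacks. *AAAI*, 2020. arXiv:1811.10828.
- S. Fitzpatrick and B. Reznick. Skewness in Banach spaces. *Trans. Amer. Math. Soc.* 275, 1983.
- B. Grimmer and N. Liu. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608, 2026.
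- J. Halbey, C. Roux and S. Pokutta. Curvature-dependent lower bounds for Frank-Wolfe. arXiv:2605.10595, 2026.
- M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
- A. Kurakin, I. Goodfellow and S. Bengio. Adversarial examples in the physical world. arXiv:1607.02533, 2016.
- A. Madry, A. Makelov, L. Schmidt, D. Tsipras and A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.
- S.-M. Moosavi-Dezfooli, A. Fawzi and P. Frossard. DeepFool: a simple and accurate method to fool deep neural networks. *CVPR*, 2016.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- S. Ohta. How does the contraction property fail for convex functions on normed spaces? arXiv:2311.15152, 2023.
- P. Richtárik and X. Qian. Broximal gradient descent in general norms: convergence without Fejér monotonicity. arXiv:2611.24645, 2026.
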